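# A Short Proof of the Convergence of Fast Proximal Gradient Descent for $\ell^0$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yu (2019) analyzed proximal gradient descent and two accelerated variants for minimizing $g(x)+\lambda\|x\|_0$. In their setting $g$ is convex, its gradient is $L$-Lipschitz and bounded by $G$, the step size is at most $\min\{2\lambda/G^2,1/L\}$, and the iterates have a limit point. After finitely many iterations, the objective gap to that point is $O(1/k)$ for the basic method and $O(1/k^2)$ for the accelerated ones. We give one short, self-contained proof of all three convergence theorems, under the same assumptions and with the same constants. It consists of an observation about supports and a single inequality, and it needs neither subgradients of the regularizer nor a separate sufficient decrease lemma.

## 1 INTRODUCTION

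We consider the $\ell^0$ regularization problem

$$\min_{x\in\mathbb R^n}F(x)=g(x)+h(x),\qquad h(x)=\lambda\|x\|_0,\quad\lambda>0. \tag{1}$$

Proximal gradient descent (PGD) for (1) is iterative hard thresholding, studied for the squared loss by Blumensath and Davies (2008). Lu (2014) treats smooth convex $g$ that is bounded below, with step size strictly below $1/L$ and no bound on the gradient. He shows by sufficient decrease that the support is eventually constant, and then applies the theory of projected gradient descent.

Yang et al. (2017) observed that the support can only shrink when the step size is small. Yang and Yu (2019) added a support projection to the accelerated methods of Nesterov (1983) and Beck and Teboulle (2009a,b), so that this property survives extrapolation. Their main result consists of three convergence theorems, one per algorithm, which are Theorems 2–4 in their supplementary material. Zhang and Liu (2023) follow the same line of proof for rank regularization. Sun and Yang (2023) use support shrinkage to analyze a different accelerated method.

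### 1.1 Main Result

Theorem 1 below contains the three convergence theorems of Yang and Yu, under the assumptions of Section 1.2. Their separate probabilistic estimate of the step size for Gaussian designs is neither used nor reproved.

We write the three algorithms as one recursion and prove one inequality for it, comparing the iterates with an *arbitrary* point that has the final support. Summing this inequality gives the rates. Passing to the limit in the rates shows that the limit point is a local minimizer, so criticality needs no analysis of its own. The only exception is a stalled run of the monotone method, for which the rate is trivial.

The ingredients are known. Waiting for the support to settle is the strategy of Lu and of Yang and Yu, and the lower bound on nonzero entries is Lu's Lemma 3.2. The auxiliary sequence $v^{(k)}$ and the test point $p$ used below are standard in convex optimization (Tseng, 2008; Chambolle and Dossal, 2015). Our contribution is to arrange them into a single proof, which is shorter than the other proofs of these theorems known to us. Section 4 makes the comparison.

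### 1.2 Assumptions and Notations

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{supp}(x)$ for the set of indices of nonzero entries of $x$. The projection $P_S$ sets the entries outside $S$ to zero. The hard thresholding operator $T_\theta$ sets the entries of magnitude at most $\theta$ to zero and keeps the others. With $\theta=\sqrt{2\lambda s}$, it is the proximal mapping of $sh$, with ties resolved to zero. A point $x$ is critical if $0$ belongs to the limiting subdifferential $\partial F(x)$. Every local minimizer is critical, directly from the definition (Rockafellar and Wets, 1998).

We assume the following throughout.

- **(A1)** $g:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla g$ is $L$-Lipschitz.
- **(A2)** $\|\nabla g\|_\infty\le G$ at the points where the algorithm evaluates the gradient.
- **(A3)** The step size satisfies $0<s\le\min\{2\lambda/G^2,1/L\}$. In particular $sG\le\theta$.

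Any global bound on the gradient gives (A2). For PGD a bound on the set $\{F\le F(x^{(0)})\}$ suffices, which covers the squared loss. Indeed, since $s\le 1/L$, each PGD step minimizes a majorant of $F$ that is exact at the current iterate, so the iterates stay in that set.

## 2 ALGORITHMS

### 2.1 Proximal Gradient Descent

**Algorithm 1.** Given $x^{(0)}$, compute for $k\ge0$

$$x^{(k+1)}=T_\theta\big(x^{(k)}-s\nabla g(x^{(k)})\big).$$

### 2.2 Accelerated Proximal Gradient Descent with Support Projection

Let $t_0=0$ and $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$. Then $t_1=1$ and $t_k\ge t_{k-1}+\frac12$, and for $k\ge1$

$$t_k^2-t_k=t_{k-1}^2,\qquad t_k\ge\frac{k+1}{2}. \tag{2}$$

Both accelerated methods start from $z^{(1)}=x^{(1)}=x^{(0)}$ and compute for $k\ge1$

$$u^{(k)}=x^{(k)}+\frac{t_{k-1}}{t_k}\big(z^{(k)}-x^{(k)}\big)+\frac{t_{k-1}-1}{t_k}\big(x^{(k)}-x^{(k-1)}\big), \tag{3}$$

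$$w^{(k)}=P_{\operatorname{supp}(z^{(k)})}\big(u^{(k)}\big),\qquad z^{(k+1)}=T_\theta\big(w^{(k)}-s\nabla g(w^{(k)})\big). \tag{4}$$

**Algorithm 2 (nonmonotone).** Always accept the candidate: $x^{(k+1)}=z^{(k+1)}$.

**Algorithm 3 (monotone).** Accept the candidate if $F(z^{(k+1)})\le F(x^{(k)})$, and otherwise keep $x^{(k+1)}=x^{(k)}$.

We say that a run *stalls* if it accepts only finitely many candidates. Only Algorithm 3 can stall.

### 2.3 A Common Form

Put $v^{(1)}=x^{(0)}$ and define $v^{(k+1)}$ by the second formula below. Then (3) becomes the first:

$$u^{(k)}=\Big(1-\frac1{t_k}\Big)x^{(k)}+\frac1{t_k}v^{(k)},\qquad v^{(k+1)}=x^{(k)}+t_k\big(z^{(k+1)}-x^{(k)}\big). \tag{5}$$

Algorithm 1 also satisfies (4) and (5), for $k\ge0$, with $t_k=1$ and $u^{(k)}=v^{(k)}=w^{(k)}=z^{(k)}=x^{(k)}$. In all three algorithms,

$$x^{(k+1)}\in\{x^{(k)},z^{(k+1)}\},\qquad F(x^{(k+1)})\le F(z^{(k+1)}). \tag{6}$$

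## 3 PROOFS

**Lemma 1.** (The support settles) *If the run does not stall, there are a set $S$ and an index $k_0$ such that*

$$\operatorname{supp}(x^{(k)})=\operatorname{supp}(z^{(k)})=S\qquad\text{for all }k\ge k_0. \tag{7}$$

*Every limit point of $\{x^{(k)}\}$ also has support $S$.*

**Proof of Lemma 1.** If $z^{(k)}_j=0$, then $w^{(k)}_j=0$. The $j$-th entry of $w^{(k)}-s\nabla g(w^{(k)})$ then has magnitude at most $sG\le\theta$, so $z^{(k+1)}_j=0$. Thus the finite sets $\operatorname{supp}(z^{(k)})$ decrease, and they are eventually equal to some $S$. From the next accepted candidate on, (7) holds by (6).

A nonzero entry of an output of $T_\theta$ has magnitude greater than $\theta$. Hence a limit point has entries of magnitude at least $\theta$ on $S$, and it vanishes elsewhere. ∎

**Lemma 2.** (One step) *Suppose (7) holds. Let $y$ be any point with support $S$, and put $\delta_k=F(x^{(k)})-F(y)$. Then for $k\ge k_0$,*

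$$t_k^2\,\delta_{k+1}+\frac{\|v^{(k+1)}-y\|^2}{2s}\le(t_k^2-t_k)\,\delta_k+\frac{\|v^{(k)}-y\|^2}{2s}. \tag{8}$$

**Proof of Lemma 2.** Write $t,u,w,z$ for $t_k,u^{(k)},w^{(k)},z^{(k+1)}$, and let

$$p=\Big(1-\frac1t\Big)x^{(k)}+\frac1t\,y.$$

The points $x^{(k)},z,y$ have the same value of $h$. So (6) and the convexity of $g$ give

$$\delta_{k+1}-\Big(1-\frac1t\Big)\delta_k\le g(z)-\Big(1-\frac1t\Big)g(x^{(k)})-\frac1t\,g(y)\le g(z)-g(p).$$

By (A1) and $s\le1/L$, we have $g(z)\le g(w)+\langle\nabla g(w),z-w\rangle+\frac1{2s}\|z-w\|^2$ and $g(p)\ge g(w)+\langle\nabla g(w),p-w\rangle$. Moreover, $s\nabla g(w)$ agrees with $w-z$ on $S$, while $z-p$ vanishes off $S$. Therefore

$$\begin{aligned}
2s\big(g(z)-g(p)\big)&\le2\langle w-z,z-p\rangle+\|z-w\|^2\\
&=\|w-p\|^2-\|z-p\|^2\\
&\le\|u-p\|^2-\|z-p\|^2,
\end{aligned}$$

where the last step uses $w-p=P_S(u-p)$. By (5), $t(u-p)=v^{(k)}-y$ and $t(z-p)=v^{(k+1)}-y$. Combining the two estimates and multiplying by $t^2$ gives (8). ∎

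**Theorem 1.** (Convergence of Algorithms 1–3) *Assume (A1)–(A3), and let $x^*$ be a limit point of $\{x^{(k)}\}$. Let $k_0$ be any index satisfying (7) or, if the run stalls, any index from which $x^{(k)}$ is constant. Take $k_0\ge1$ for Algorithms 2 and 3.*

*(i) Unless the run stalls, $x^*$ has support $S$ and is a local minimizer of $F$, hence a critical point.*

*(ii) For Algorithm 1, $x^{(k)}\to x^*$, and for all $m\ge k_0$,*

$$F(x^{(m+1)})-F(x^*)\le\frac{\|x^{(k_0)}-x^*\|^2}{2s(m-k_0+1)}.$$

*(iii) For Algorithms 2 and 3 and all $m\ge k_0$,*

$$F(x^{(m+1)})-F(x^*)\le\frac{4\,W^{(k_0)}}{(m+1)^2},$$

*where*

$$W^{(k_0)}=\frac1{2s}\big\|(t_{k_0-1}-1)x^{(k_0-1)}-t_{k_0-1}z^{(k_0)}+x^*\big\|^2+t_{k_0-1}^2\big(F(x^{(k_0)})-F(x^*)\big).$$

For Algorithm 2 we have $z^{(k_0)}=x^{(k_0)}$, and $W^{(k_0)}$ is the constant that Yang and Yu call $V^{(k_0)}$.

**Proof of Theorem 1.** If the run stalls, then $x^{(k)}=x^*$ for $k\ge k_0$, and (iii) reduces to $W^{(k_0)}\ge0$, which is clear. Suppose it does not stall, and let $y$ have support $S$.

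For Algorithm 1, inequality (8) reads

$$2s\big(F(x^{(k+1)})-F(y)\big)\le\|x^{(k)}-y\|^2-\|x^{(k+1)}-y\|^2. \tag{9}$$

The choice $y=x^{(k)}$ shows that $F(x^{(k)})$ is nonincreasing for $k\ge k_0$. Summing (9) over $k_0\le k\le m$ therefore gives

$$(m-k_0+1)\big(F(x^{(m+1)})-F(y)\big)\le\frac{\|x^{(k_0)}-y\|^2}{2s}. \tag{10}$$

For Algorithms 2 and 3, inequality (8) telescopes by (2), giving

$$t_m^2\big(F(x^{(m+1)})-F(y)\big)\le\frac{\|v^{(k_0)}-y\|^2}{2s}+t_{k_0-1}^2\big(F(x^{(k_0)})-F(y)\big). \tag{11}$$

(i) By Lemma 1, $x^*$ has support $S$. On points with this support, $F=g+\lambda|S|$ is continuous. Divide (10) or (11) by the leading factor on its left, and let $m\to\infty$ along a subsequence with $x^{(m+1)}\to x^*$. We obtain

$$F(x^*)\le F(y)\qquad\text{for every }y\text{ with support }S. \tag{12}$$

A point sufficiently close to $x^*$ has support containing $S$. If its support is larger than $S$, then $h$ rises by at least $\lambda$, while $g$ changes by less than $\lambda$. Together with (12), this shows that $x^*$ is a local minimizer.

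(ii) The rate is (10) with $y=x^*$. By (9) and (12), $\|x^{(k)}-x^*\|$ is nonincreasing for $k\ge k_0$. It tends to zero along a subsequence, so it tends to zero.

(iii) With $y=x^*$, the right side of (11) equals $W^{(k_0)}$ by (5), and it is nonnegative by (12). Now use $t_m\ge(m+1)/2$. ∎

## 4 DISCUSSION

### 4.1 Comparison with the Earlier Proofs

The table lists the steps of Yang and Yu's proof and what replaces each of them.

| Yang and Yu (2019) | This paper |
|---|---|
| Three shrinkage lemmas and a decomposition into subsequences | One decreasing sequence of finite sets |
| A contradiction argument for the support of $x^*$ | Nonzero entries exceed $\theta$ |
| An identity for subgradients of $h$ | $z-p$ vanishes off $S$ |
| Three derivations of the rate, two of which combine a pair of inequalities and complete a square | Lemma 2, with one test point |
| Sufficient decrease and a limit of subgradients, for criticality | The limit $m\to\infty$ in the rate |

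For PGD, Lu's argument avoids (A2), but it requires $s<1/L$ and a sufficient decrease step, and it does not address the accelerated methods. The proof above includes both endpoints $s=1/L$ and $s=2\lambda/G^2$ without extra work. It also establishes the sign of $W^{(k_0)}$, which is needed to replace $1/t_m^2$ by $4/(m+1)^2$ for the nonmonotone method.

### 4.2 The Monotone Method Can Stall

Yang and Yu's proof for Algorithm 3 asserts that $x^{(k)}$ and $z^{(k)}$ eventually have the same support. This can fail, although their theorem remains true by Theorem 1(iii). The following example, which is not needed for the proof, also shows that the exception in Theorem 1(i) is necessary.

Take $n=1$ and $\lambda=s=L=G=1$, so that $\theta=\sqrt2$. Put $\beta_k=(t_{k-1}-1)/t_k$, $d_1=0$ and $d_{k+1}=1+\beta_kd_k$. Since $\beta_k\ge0$ for $k\ge2$ and $\beta_k\to1$, we have $d_k\ge1$ for $k\ge2$ and $d_k\to\infty$. Fix $K$ with $b:=\beta_Kd_K\ge4$. Let $g(x)=H(x-b+1)$, where $H(r)=r^2/2$ for $|r|\le1$ and $H(r)=|r|-1/2$ otherwise. Start from $x^{(0)}=b+d_2+\dots+d_K$.

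Since $g'=1$ on $[b,\infty)$, induction shows that for $1\le k<K$ the candidate $z^{(k+1)}=x^{(k)}-d_{k+1}$ is accepted. Hence $x^{(K)}=b$, $w^{(K)}=b-\beta_Kd_K=0$ and $z^{(K+1)}=T_\theta(1)=0$. All later candidates are also zero, and they are rejected because $F(0)=b-3/2>3/2=F(b)$. The iterates therefore remain at $b$, where $F'(b)=1$, and this limit is not a critical point.
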